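# Slicing Recovers the Hyperbolic Wasserstein Distance up to an Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several fast surrogates of the Wasserstein distance are used for data embedded in hyperbolic space, but their errors can grow linearly with the diameter of the data. We show that this growth is avoidable. Weighting geodesic slices by the invariant measure on hyperplanes gives an isometry-invariant metric, the Crofton sliced Wasserstein (CSW) distance. For distributions with $n$ atoms in dimension $d$, it lies below the 1-Wasserstein distance by at most $\log\min\{d,\log n\}+13$, whatever the diameter. Up to the additive constant, this error is optimal among all lower bounds of negative type. Its leading term is optimal among all surrogates of negative type, which include the order-one sliced, tree-sliced, and space-filling curve distances. We also prove that CSW is uniformly equivalent to the Wasserstein distance, that it has a dimension-free sampling rate on each ball, and that it can be estimated in time linear in $nd$.**

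***Index Terms*—Crofton formula, hyperbolic space, optimal transport, sliced Wasserstein distance.**

## I. Introduction

HIERARCHIES of words, images, and graph nodes are often represented by point clouds in hyperbolic space [1], [2]. The Wasserstein distance is a natural way to compare two such clouds [3], [4], but it requires solving a large linear program.

Two kinds of surrogate have been designed for this geometry. Bonet et al. [5] project the data onto geodesics through the origin and obtain the geodesic and horospherical sliced distances, GHSW and HHSW. Li et al. [6] couple the data by sorting along a space-filling curve and obtain the SFW distance. They prove that SFW is a metric dominating the Wasserstein distance, and they support its accuracy by experiments. They leave open isometry invariance, unequal masses, and other manifolds.

Two small examples show that these surrogates have unbounded error. First, take two point masses at distance $R$ from the origin, in opposite directions. Their Wasserstein distance is $2R$, whereas $\mathrm{GHSW}_1$ and $\mathrm{HHSW}_1$ stay below $2\mathbb E\operatorname{artanh}|\theta_1|$, with $\theta$ uniform on the sphere. Second, take an equilateral triangle of side $\Delta$ and the three uniform measures on pairs of vertices. Their 1-Wasserstein distances all equal $\Delta/2$. Their three quantile functions never all agree, so some pair has $\mathrm{SFW}_1\ge2\Delta/3$, for any choice of curve. This obstruction is familiar from metric labeling [7].

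In this study, we determine how accurate a surrogate of this general type can be. We introduce an explicit sliced metric satisfying

$$\mathrm{CSW}\le W_1\le \mathrm{CSW}+\log\min\{d,\log n\}+13,$$

and we prove a matching lower bound. Thus the one-dimensional formula for $W_1$ survives in hyperbolic space up to a bounded error. In the Euclidean plane, by contrast, no $L^1$ distance approximates $W_1$ even within a constant factor [8], and the comparisons with sliced distances are of Hölder type [9].

The closest earlier results are those of Krauthgamer and Lee [10] and Gartland [11]. Using random trees, they lead to bi-Lipschitz embeddings into $L^1$ of $W_1$ over separated subsets of hyperbolic space. These embeddings lose a constant factor and are not isometry-invariant. Additive errors of order $\log d$ were obtained for distances between points in [12]. The Crofton formula is classical [13], and Lyons [14] used the $L^2$ discrepancy on half-spaces to distinguish measures. Our contribution is the sharp comparison of the $L^1$ discrepancy with optimal transport.

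## II. Background

### A. Wasserstein Distance and Negative Type

Let $\mathcal P_1(\mathbb H^d)$, $d\ge2$, be the probability measures with finite first moment, and let

$$W_1(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int d_{\mathbb H}(x,y)\,\mathrm d\gamma ,$$

where $\Pi(\mu,\nu)$ is the set of couplings. By Kantorovich duality, $W_1(\mu,\nu)$ is a norm of $\mu-\nu$ [3]. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Logarithms are natural, $q=d-1$, and $C$ denotes an absolute constant.

A function $D$ has *negative type* if $D(\mu,\nu)=\|\Psi(\mu)-\Psi(\nu)\|^2$ for some map $\Psi$ into a Hilbert space. Every $L^1$ distance has this property, because $|a-b|=\int(\mathbf 1_{a>t}-\mathbf 1_{b>t})^2\,\mathrm dt$.

### B. Hyperbolic Spaces

*1) Lorentz Model:* Let $\langle x,y\rangle_{\mathbb L}=-x_0y_0+\sum_{i=1}^dx_iy_i$. Then $\mathbb H^d=\{x:\langle x,x\rangle_{\mathbb L}=-1,\ x_0>0\}$, with $\cosh d_{\mathbb H}(x,y)=-\langle x,y\rangle_{\mathbb L}$ and origin $o=(1,0,\dots,0)$.

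*2) Upper Half-Space Model:* A point is $x=(\xi_x,h_x)\in\mathbb R^q\times(0,\infty)$. With $\bar y=(\xi_y,-h_y)$,

$$d_{\mathbb H}(x,y)=\log\frac{\rho(x,y)^2}{h_xh_y},\qquad \rho(x,y)=\frac{|x-y|+|x-\bar y|}{2}.\tag{1}$$

The function $\rho$ satisfies

$$\max\{|\xi_x-\xi_y|,h_x,h_y\}\le\rho(x,y)\le|\xi_x-\xi_y|+\max\{h_x,h_y\}.\tag{2}$$

### C. Hyperplanes and the Crofton Measure

A vector $u$ with $\langle u,u\rangle_{\mathbb L}=1$ defines a hyperplane bounding the half-space $\{x:\langle x,u\rangle_{\mathbb L}>0\}$. The volume on the quadric of such vectors induces an isometry-invariant measure $m$ on hyperplanes. We use three descriptions of $m$. Let $\sigma$ be the uniform probability on $S^q$.

*1) Polar Coordinates:* For $u=(\sinh t,\theta\cosh t)$ with $t>0$, the quadric has metric $-\mathrm dt^2+\cosh^2t\,\mathrm d\theta^2$. Denote the half-space by $A^{\theta,t}$ and normalize

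$$\mathrm dm=\kappa_d\cosh^qt\,\mathrm dt\,\mathrm d\sigma(\theta),\qquad \kappa_d=\frac{2}{\mathbb E|\theta_1|}\le\sqrt{2\pi d}.\tag{3}$$

*2) Hyperplanes Crossing a Geodesic:* Suppose the hyperplane crosses a unit-speed geodesic at $z(s)$. Write $u=\cos\phi\,z'(s)+\sin\phi\,e$, where $\phi<\pi/2$ and $e$ is a unit vector orthogonal to $z$ and $z'$. The metric becomes $-\cos^2\phi\,\mathrm ds^2+\mathrm d\phi^2+\sin^2\phi\,\mathrm de^2$, so

$$\mathrm dm=\kappa_d\cos\phi\,\mathrm ds\,\mathrm d\sigma.\tag{4}$$

Integration gives the Crofton formula, in which $A$ is either side of the hyperplane:

$$d_{\mathbb H}(x,y)=\int|\mathbf 1_A(x)-\mathbf 1_A(y)|\,\mathrm dm.\tag{5}$$

*3) Hemispheres:* In the upper half-space model, almost every hyperplane bounds a set $A_{c,r}=\{x:|\xi_x-c|^2+h_x^2<r^2\}$. If $v_q$ is the volume of the unit ball of $\mathbb R^q$, then

$$\mathrm dm=\frac{\mathrm dc}{v_qr^q}\,\frac{\mathrm dr}{r}.\tag{6}$$

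Invariance under translations and dilations forces this form, and (5) on a vertical segment fixes the constant.

## III. Proposed Method

### A. Hyperbolic CSW Distance

On the line, $W_1$ is the integral of the discrepancy over half-lines. We replace half-lines by half-spaces.

*Definition 1 (CSW Distance):* For $\mu,\nu\in\mathcal P_1(\mathbb H^d)$, set

$$\mathrm{CSW}(\mu,\nu)=\int|\mu(A)-\nu(A)|\,\mathrm dm.$$

*Remark 1:* The set $A^{\theta,t}$ consists of the points whose geodesic projection in direction $\theta$ exceeds $t$. Hence CSW is $\mathrm{GHSW}_1$ with the projected coordinate $t$ replaced by $\frac{\kappa_d}2\int_0^t\cosh^qs\,\mathrm ds$.

The proofs of all results appear in the Supplementary Material below.

*Theorem 1:* CSW is an isometry-invariant metric of negative type on $\mathcal P_1(\mathbb H^d)$. It satisfies $\mathrm{CSW}\le W_1$, with equality if either measure is a point mass.

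The next two theorems are our main results.

*Theorem 2:* Let $3\le n\le\infty$, and let $\mu,\nu\in\mathcal P_1(\mathbb H^d)$ each be supported on at most $n$ points, with no restriction if $n=\infty$. Put $k=\min\{d,\log n\}$. Then

$$0\le W_1(\mu,\nu)-\mathrm{CSW}(\mu,\nu)\le(\log k+13)\,\mathrm{TV}(\mu,\nu).$$

*Theorem 3:* With $n$ and $k$ as above, let $D$ have negative type on the measures supported on at most $n$ points. If $D-\alpha\le W_1\le D+\beta$ for constants $\alpha,\beta\ge0$, then

$$\alpha+\beta\ge\log k-\log\log(e+\alpha)-C.$$

For $\alpha=0$, this shows that the best possible error is $\log k+O(1)$. Allowing errors of both signs still leaves $\alpha+\beta\ge(1-o(1))\log k$.

*Remark 2:* Measures of unequal mass can be compared by integrating over the half-spaces that avoid $o$. This amounts to placing the missing mass at $o$, and Theorem 2 then applies after normalization.

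*1) Topological Properties of the CSW Distance:* An additive bound says little about nearby measures. The following result covers them, with no bound on the supports.

*Theorem 4:* For every $\varepsilon>0$ there is $K=K(d,\varepsilon)$ such that, on all of $\mathcal P_1(\mathbb H^d)$,

$$W_1\le K\cdot\mathrm{CSW}+\varepsilon\,\mathrm{TV}.$$

Thus the two metrics are uniformly equivalent. On a set whose points are at least $2\varepsilon$ apart we have $\varepsilon\,\mathrm{TV}\le W_1/2$, so $W_1\le2K\cdot\mathrm{CSW}$. This gives an isometry-invariant form of the $L^1$ embedding in [11]. The value $\varepsilon=0$ is excluded by [8], since small hyperbolic balls are nearly Euclidean.

*2) Comparison With Existing Methods:* Sliced and tree-sliced distances of order one are $L^1$ distances. By (5), so is any distance of the form $\int_0^1d_{\mathbb H}(Q_\mu(t),Q_\nu(t))\,\mathrm dt$. This covers $\mathrm{SFW}_1$ and, by averaging, its projection variants. Maximum mean discrepancies also have negative type. By Theorem 3, no choice of curve, projection, tree, or kernel made independently of the pair being compared improves the leading term in Theorem 2.

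### B. Statistical Property

Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. The rate proved for SFW in [6] has an exponent of order $1/d$. For CSW, neither the exponent nor the constant needs to depend on $d$.

*Theorem 5:* Suppose $\mu$ is supported in a ball of radius $R>0$. Let $0<a\le1/2$ and $a<1/\cosh^2R$, and put $\eta=(1-a)\coth^2R-1>0$. Then

$$\mathbb E\,\mathrm{CSW}(\mu_n,\mu)\le C(\eta^{-1/2}+\eta^{-1})\,n^{-a}.$$

For fixed $d$ and $R$, the expectation is also $O(n^{-1/2})$.

### C. Numerical Implementation

Uniformly drawn directions give a poor estimator, because the weight in (3) grows exponentially. We instead draw hyperplanes across the segments of a sparse coupling. Any North-West corner coupling will do, including that of [6].

**Algorithm 1: Estimation of the CSW Distance**

1. **Input:** measures $\mu,\nu$ with at most $n$ atoms each, a coupling $\gamma$ with at most $2n$ pairs, and an integer $L$.
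2. Compute $M=\int d_{\mathbb H}\,\mathrm d\gamma$. If $M=0$, return $0$.
3. For $l=1,\dots,L$:
   - Draw $(x,y)$ with probability $\gamma(x,y)d_{\mathbb H}(x,y)/M$. Draw $z$ uniformly on the segment $[x,y]$, and let $v$ be its unit tangent at $z$.
   - Draw a standard Gaussian tangent vector at $z$. Obtain $u$ by replacing its $v$-coordinate with an independent variable of density $te^{-t^2/2}$, $t>0$.
   - With $A=\{\langle\cdot,u\rangle_{\mathbb L}>0\}$, set $Z_l=M|\mu(A)-\nu(A)|/\gamma(\text{pairs separated by }A)$.
4. **Output:** $L^{-1}\sum_lZ_l$.

*Theorem 6:* Algorithm 1 takes $O(Lnd)$ operations and is unbiased. Its error exceeds $\varepsilon$ with probability at most $2\exp(-2L\varepsilon^2/M^2)$.

For data in a ball of radius $R$ we have $M\le2R$. Hence $O(ndR^2)$ operations estimate $W_1$ within $\log\log n+14$, with probability $0.99$, in every dimension.

## IV. Variants That Produce a Transport Plan

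Throughout this section the measures are finitely supported, and atoms of $\mu$ and of $\nu$ count as distinct even when their locations agree.

*Definition 2 (Greedy Coupling):* Let $\tau$ be a positive symmetric function on pairs of distinct atoms. The $\tau$-greedy coupling scans the source–target pairs in increasing order of $\tau$ and moves as much of the remaining mass as possible along each.

Greedy matching can be poor for a metric cost [15], and it is known to behave better for concave costs [16]. For a logarithmic cost we obtain a bound independent of the size and dimension of the problem.

*Lemma 1:* Let $\Lambda\ge1$, and suppose $\tau(z_0,z_j)\le\Lambda\sum_{i=1}^j\tau(z_{i-1},z_i)$ for every chain of distinct atoms. If $\gamma$ is $\tau$-greedy and $\gamma^*$ is any coupling, then

$$\int\log\tau\,\mathrm d\gamma\le\int\log\tau\,\mathrm d\gamma^*+2+2\log\Lambda.$$

In a metric space $(X,d_X)$ with base point $o$, write $(x|y)=\frac12(d_X(o,x)+d_X(o,y)-d_X(x,y))$. The space is $\delta$-hyperbolic if $(x|z)\ge\min\{(x|y),(y|z)\}-\delta$ for all $x,y,z$ and all base points.

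*Theorem 7:*

1) Greedy coupling in decreasing order of $(x|y)$ costs at most $W_1+4$ in any CAT$(-1)$ space. This includes every Cartan–Hadamard manifold of curvature at most $-1$. In a $\delta$-hyperbolic space it costs at most $W_1+14\delta$.
2) In $\mathbb H^d$, sorting the coordinates $\xi_x$ along one randomly shifted Morton curve yields a coupling of expected cost at most $W_1+2\log d+9$. It takes $O(nd\log n)$ operations when bit operations on coordinates have unit cost.

Part 2 adapts quadtree matching [17] and the random trees of [10]. It retains the sorting step of [6] but replaces the quantile coupling.

## V. Application to Hierarchical Graphs

Bounded additive error turns out to characterize negative curvature.

*Theorem 8:* A connected graph of bounded degree is $\delta$-hyperbolic for some $\delta$ if and only if $W_1$, on finitely supported measures on its vertices, is within an additive constant of a function of negative type.

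## VI. Conclusion

One explicit, isometry-invariant sliced metric recovers the hyperbolic 1-Wasserstein distance with error $\log\min\{d,\log n\}+O(1)$, and no surrogate of negative type has a smaller leading term.

The results are theoretical, and the constant 13 has not been optimized. They concern order one. Some restriction of this kind is necessary, since no Hilbertian distance stays within an additive constant of $W_2$. Indeed, three points at distance $R$ from $o$ can have mutual distances $2R-O(1)$, while three vectors in a Hilbert space satisfy $\sum_{i<j}\|z_i-z_j\|^2\le3\sum_i\|z_i\|^2$. The best dependence of $K$ on $\varepsilon$ in Theorem 4 remains open.

## References

[1] M. Nickel and D. Kiela, "Poincaré embeddings for learning hierarchical representations," *NeurIPS*, 2017.

[2] V. Khrulkov et al., "Hyperbolic image embeddings," *CVPR*, 2020.

[3] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

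[4] D. Alvarez-Melis, Y. Mroueh, and T. Jaakkola, "Unsupervised hierarchy matching with optimal transport over hyperbolic spaces," arXiv:1911.02536.

[5] C. Bonet, L. Chapel, L. Drumetz, and N. Courty, "Hyperbolic sliced-Wasserstein via geodesic and horospherical projections," arXiv:2211.10066.

[6] T. Li, C. Meng, H. Xu, and J. Zhu, "Efficient variants of Wasserstein distance in hyperbolic space via space-filling curve projection," *IEEE Trans. Neural Netw. Learn. Syst.*, 2025.

[7] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, vol. 49, 2002.

[8] A. Naor and G. Schechtman, "Planar earthmover is not in $L_1$," *SIAM J. Comput.*, vol. 37, 2007.

[9] J. Niles-Weed and J. Shkrob, "Nearly sharp comparison results for sliced and max-sliced Wasserstein distances," arXiv:2608.13374.

[10] R. Krauthgamer and J. R. Lee, "Algorithms on negatively curved spaces," *FOCS*, 2006.

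[11] C. Gartland, "Hyperbolic metric spaces and stochastic embeddings," arXiv:2406.10986.

[12] E. Park and A. Vigneron, "Embeddings and near-neighbor searching with constant additive error for hyperbolic spaces," arXiv:2402.14604.

[13] G. Robertson, "Crofton formulae and geodesic distance in hyperbolic spaces," *J. Lie Theory*, vol. 8, 1998.

[14] R. Lyons, "Hyperbolic space has strong negative type," *Illinois J. Math.*, vol. 58, 2014.

[15] E. M. Reingold and R. E. Tarjan, "On a greedy heuristic for complete matching," *SIAM J. Comput.*, vol. 10, 1981.

[16] A. Ottolini and S. Steinerberger, "Greedy matching in optimal transport with concave cost," preprint, 2023.

[17] A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, and T. Wagner, "Scalable nearest neighbor search for optimal transport," *ICML*, 2020.

[18] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, vol. 334, 2006.

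[19] B. Nica and J. Špakula, "Strong hyperbolicity," *Groups Geom. Dyn.*, vol. 10, 2016.

[20] A. H. Frink, "Distance functions and the metrization problem," *Bull. Amer. Math. Soc.*, vol. 43, 1937.

[21] M. Bonk and O. Schramm, "Embeddings of Gromov hyperbolic spaces," *Geom. Funct. Anal.*, vol. 10, 2000.

[22] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Ann. Inst. H. Poincaré B*, vol. 2, 1966.

[23] A. Godard, "Tree metrics and their Lipschitz-free spaces," *Proc. Amer. Math. Soc.*, vol. 138, 2010.

[24] C. Druţu and M. Kapovich, *Geometric Group Theory*. AMS, 2018.

## Supplementary Material

### A. Proof of Theorem 1

The hyperplanes through a fixed point form an $m$-null set. By Fubini's theorem, almost every hyperplane is null for $\mu+\nu$, so both of its sides give the same discrepancy. Invariance of CSW now follows from invariance of $m$.

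For any coupling $\gamma$,

$$|\mu(A)-\nu(A)|\le\int|\mathbf 1_A(x)-\mathbf 1_A(y)|\,\mathrm d\gamma,$$

with equality when one marginal is a point mass. Integrating and using (5) gives the comparison with $W_1$. As an $L^1$ distance, CSW has negative type and satisfies the triangle inequality. It separates measures by Theorem 4, whose proof does not use this fact. ∎

### B. Proof of Theorem 2

At each scale we construct a Lipschitz function of the center of a hemisphere. It predicts the sign of the discrepancy created by the long pairs of a greedy coupling, and its regularity limits the interference of the short pairs.

*Step 1: Reductions.* Both distances are homogeneous functions of $\mu-\nu$. After normalizing the positive and negative parts of $\mu-\nu$, it suffices to prove the bound without the factor TV. Finitely supported measures are $W_1$-dense and $\mathrm{CSW}\le W_1$, so we may assume $n<\infty$.

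Let $\gamma$ be the $\rho$-greedy coupling. If $(x,y)$ and $(x',y')$ both carry mass, then

$$\rho(x,y')\ge\min\{\rho(x,y),\rho(x',y')\}.\tag{7}$$

Otherwise $(x,y')$ would have been scanned before both pairs, and this would have exhausted $x$ or $y'$.

Define

$$w(u)=(1-u^2)_+^{q/2},\qquad I(v)=\int_v^\infty w(u)\frac{\mathrm du}{u}.$$

From $1-w(u)\le\min\{1,qu^2\}$ and $w(u)\le e^{-qu^2/2}$ we get

$$I(v)\ge\log\frac1v-\frac{1+\log q}{2}\quad(0<v\le1),\qquad I(v)\le\frac{e^{-qv^2/2}}{qv^2}\quad(v>0).\tag{8}$$

Let $\omega$ be uniform in the unit ball of $\mathbb R^q$. For $0\le u\le1$, the cap $\{\omega_1>u\}$ lies in a ball of radius $\sqrt{1-u^2}$. Therefore

$$\mathbb P(\omega_1>u)\le w(u)\qquad(u\ge0).\tag{9}$$

*Step 2: The test function.* Fix $\lambda>0$. Given a radius $r$, put $\ell=\lambda r$. Call a pair of $\gamma$ *long* if $\rho>3\ell$, and *short* otherwise. Let $X$ be the set of sources of long pairs that have height at most $\ell$. Define $Y$ in the same way for targets. By (7) and (2),

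$$\Delta_{xy}:=|\xi_x-\xi_y|>2\ell\qquad(x\in X,\ y\in Y).\tag{10}$$

Let $e_{xy}=(\xi_y-\xi_x)/\Delta_{xy}$, let $\psi$ be truncation to $[0,1]$, and set

$$f(c)=\max_{y\in Y}\min_{x\in X}\psi\left(\frac12+\frac1\ell\Big\langle c-\frac{\xi_x+\xi_y}2,\,e_{xy}\Big\rangle\right).$$

An empty maximum is $0$ and an empty minimum is $1$. The function $f$ takes values in $[0,1]$ and is $1/\ell$-Lipschitz.

For an atom $x$, put $w_x=w(h_x/r)$ and $c_x=\xi_x+(r^2-h_x^2)_+^{1/2}\omega$. The centers $c$ with $x\in A_{c,r}$ form a ball of volume $v_qr^qw_x$, and $c_x$ is uniform in this ball when it is nonempty. Testing the discrepancy against $1-2f(c)\in[-1,1]$ gives

$$\int|\mu(A_{c,r})-\nu(A_{c,r})|\frac{\mathrm dc}{v_qr^q}\ge\sum_{x,y}\gamma(x,y)\big(w_x+w_y-2B_{xy}(r)\big),\tag{11}$$

where

$$B_{xy}(r)=w_x\,\mathbb Ef(c_x)+w_y\,\mathbb E(1-f(c_y)).$$

Fix a pair $(x,y)$ of $\gamma$. It is short exactly when $r\ge r_0:=\rho(x,y)/(3\lambda)$. Choose $T$ larger than every height and than $r_0$ for every pair.

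*Step 3: Radii at which the pair is short.* Since $(r^2-h^2)_+^{1/2}\in[r-h,r]$, inequality (2) gives $|c_x-c_y|\le2\rho(x,y)$. As $w_x,w_y\le1$,

$$B_{xy}(r)\le1+\mathbb E\big(f(c_x)-f(c_y)\big)\le1+\min\{1,6r_0/r\}.$$

Consequently,

$$\int_{r_0}^TB_{xy}(r)\frac{\mathrm dr}r\le\log\frac T{r_0}+1+\log6.\tag{12}$$

*Step 4: Radii at which the pair is long.* If $h_x>\ell$, we bound $w_x\mathbb Ef(c_x)$ by $w_x$.

Otherwise $x\in X$. Then $f(c_x)>0$ requires some $y'\in Y$ with

$$\langle c_x-\xi_x,e_{xy'}\rangle>\frac{\Delta_{xy'}-\ell}2>\frac{\Delta_{xy'}}4 .$$

By (9), this event has probability at most $w(\Delta_{xy'}/(4r))$, and by (10) the argument of $w$ exceeds $\lambda/2$. In both cases,

$$w_x\mathbb Ef(c_x)\le w\Big(\frac{h_x}r\Big)\mathbf 1\Big\{\frac{h_x}r>\lambda\Big\}+\sum_{y'\in\operatorname{supp}\nu}w\Big(\frac{\Delta_{xy'}}{4r}\Big)\mathbf 1\Big\{\frac{\Delta_{xy'}}{4r}>\frac\lambda2\Big\}.$$

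There are at most $n+1$ terms, and each has integral at most $I(\lambda/2)$ against $\mathrm dr/r$.

The target is treated in the same way. If $y\in Y$ and $f(c_y)<1$, then $\langle c_y-\xi_y,e_{x'y}\rangle<-\Delta_{x'y}/4$ for some $x'\in X$. Hence

$$\int_0^{r_0}B_{xy}(r)\frac{\mathrm dr}r\le2(n+1)I(\lambda/2).\tag{13}$$

*Step 5: Summation over scales.* By (8),

$$\int_0^T(w_x+w_y)\frac{\mathrm dr}r\ge\log\frac{T^2}{h_xh_y}-1-\log q.$$

Integrate (11) against $\mathrm dr/r$ over $(0,T]$ and insert (12) and (13). The terms containing $T$ cancel. By (1), $\log(r_0^2/(h_xh_y))=d_{\mathbb H}(x,y)-\log(9\lambda^2)$. With (6), we obtain

$$\mathrm{CSW}(\mu,\nu)\ge\int d_{\mathbb H}\,\mathrm d\gamma-\log(324\lambda^2q)-3-4(n+1)I(\lambda/2).$$

The integral on the right is at least $W_1(\mu,\nu)$.

For $\lambda=2$ we have $I(1)=0$, and the loss is less than $\log q+11$. For $\lambda^2=8\log(n+1)/q$, inequality (8) bounds the loss by

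$$\log\big(2592\log(n+1)\big)+3+\frac2{\log(n+1)}<\log\log n+13\qquad(n\ge3).$$

The better of the two choices proves the theorem. ∎

### C. Proof of Theorem 3

We place the code quotients of Khot and Naor [18] on a horosphere. Let $N=\min\{q,\lfloor\log_2n\rfloor\}\ge k/2$. Identify $\mathbb F_2^N$ with the vertices of a unit cube in $\mathbb R^q$, at height one. Two vertices at Hamming distance $H$ satisfy $2\cosh d_{\mathbb H}=2+H$, so

$$\log(1+H)\le d_{\mathbb H}\le\log(2+H).\tag{14}$$

Let $V$ be a maximal subspace whose nonzero words all have weight greater than $N/10$. By maximality, the Hamming balls of radius $N/10$ around $V$ cover the cube. Each has at most $2^{0.47N}$ points by the entropy bound, so $|V^\perp|=2^N/|V|\le2^{0.47N}$. Thus at most a fraction $2^{-0.06N}$ of the cube lies within distance $N/10$ of $V^\perp$.

Let $\mu_z$ be uniform on $z+V^\perp$. It has at most $n$ atoms. For independent uniform $z,z'$, inequality (14) gives

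$$\mathbb ED(\mu_z,\mu_{z'})\ge(1-2^{-0.06N})\log(1+N/10)-\beta\ge\log k-C-\beta.\tag{15}$$

Independently, let $\zeta$ be the sum of a Poisson$(s)$ number of independent uniform basis vectors. Its expected weight is at most $s$. Coupling by translation and applying Jensen's inequality gives

$$\mathbb ED(\mu_z,\mu_{z+\zeta})\le\alpha+\log(2+s).\tag{16}$$

Write $D(\mu_z,\mu_{z'})=\|F(z)-F(z')\|^2$ with $F(z)=\Psi(\mu_z)$. Since $F$ is $V^\perp$-periodic, its Fourier coefficients vanish outside $V$. Also $\mathbb E(-1)^{v\cdot\zeta}=e^{-2s|v|/N}$, where $|v|$ is the weight of $v$. Parseval's identity yields

$$\mathbb ED(\mu_z,\mu_{z+\zeta})=2\sum_{v\in V\setminus\{0\}}(1-e^{-2s|v|/N})\|\widehat F(v)\|^2\ge(1-e^{-s/5})\,\mathbb ED(\mu_z,\mu_{z'}).$$

Take $s=5\log(e+\alpha)$. Combining the last inequality with (15) and (16),

$$\log k-C-\beta\le\Big(1+\frac2{e+\alpha}\Big)\big(\alpha+\log(2+s)\big).$$

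The right side is at most $\alpha+\log\log(e+\alpha)+C$. ∎

### D. Proof of Theorem 4

By homogeneity, assume $\mathrm{TV}(\mu,\nu)=1$. We show that CSW controls the total variation after a small smoothing.

Let $g_s(z)=(s/\pi)^{q/2}e^{-s|z|^2}$. For a bounded continuous function $\varphi$ on $(0,\infty)$, define

$$\mathcal N(\varphi)=\int_0^\infty\!\!\int_{\mathbb R^q}\left|\int g_s(c-\xi_x)\varphi(sh_x^2)\,\mathrm d(\mu-\nu)(x)\right|\mathrm dc\,\frac{\mathrm ds}s.$$

This functional is subadditive and absolutely homogeneous, and

$$\mathcal N(\varphi)\le2\int_0^\infty|\varphi(u)|\frac{\mathrm du}u.\tag{17}$$

Gaussians are mixtures of half-spaces:

$$g_s(c-\xi_x)e^{-sh_x^2}=\int_0^\infty\mathbf 1_{A_{c,r}}(x)\,(s/\pi)^{q/2}\,2sre^{-sr^2}\,\mathrm dr.$$

The integral of $(s/\pi)^{q/2}2sre^{-sr^2}$ against $\mathrm ds/s$ equals $2/(v_qr^{q+1})$. By (6), $\mathcal N(e^{-u})\le2\,\mathrm{CSW}(\mu,\nu)$.

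For $j\ge1$, the function $g_s$ is the convolution of $g_{js}$ with a probability measure. Convolution contracts $L^1$, and $\mathrm ds/s$ is invariant under scaling. Hence

$$\mathcal N(e^{-ju})\le\mathcal N(e^{-u})\le2\,\mathrm{CSW}(\mu,\nu).\tag{18}$$

Fix $\delta>0$ and put $U=2q/\delta^2$. Choose a continuous $\varphi\ge0$ supported in $[U,(1+\delta)U]$ with $\int\varphi\,\mathrm du/u=1$. In the variable $z=e^{-u}$, the quotient $\varphi/(z(1-z))$ extends continuously to $[0,1]$. By the Weierstrass theorem, some polynomial $P$ satisfies

$$|\varphi(u)-z(1-z)P(z)|\le\delta z(1-z).$$

Let $S$ be the sum of the absolute values of the coefficients of $z(1-z)P(z)$. It depends only on $d$ and $\delta$. Since $\int z(1-z)\,\mathrm du/u=\log2$, inequalities (17) and (18) give

$$\mathcal N(\varphi)\le2S\,\mathrm{CSW}(\mu,\nu)+2\delta.$$

Now move each point $x$ at random. Draw $s$ from $\varphi(sh_x^2)\,\mathrm ds/s$, draw $c$ from $g_s(c-\xi_x)\,\mathrm dc$, and go to $x'=(c,\sqrt{U/s})$. Moving first vertically and then horizontally shows that

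$$\mathbb E\,d_{\mathbb H}(x,x')\le\tfrac12\log(1+\delta)+\sqrt{q/(2U)}\le\delta.$$

The resulting measures $\mu',\nu'$ are therefore within $\delta$ of $\mu,\nu$ in both $W_1$ and CSW. Moreover, $\mathrm{TV}(\mu',\nu')=\mathcal N(\varphi)/2$. Theorem 2, applied to $\mu',\nu'$ with $E=\log d+13$, gives

$$W_1(\mu,\nu)\le(1+ES)\,\mathrm{CSW}(\mu,\nu)+(4+E)\delta.$$

Choose $\delta=\varepsilon/(4+E)$. ∎

### E. Proof of Theorem 5

By invariance, center the ball at $o$. For any half-space $A$,

$$\mathbb E|\mu_n(A)-\mu(A)|\le\min\{2\mu(A),\sqrt{\mu(A)/n}\}\le2\mu(A)^{1-a}n^{-a}.\tag{19}$$

The spherical cap $\{\theta_1>u\}$ has measure proportional to $\int_0^{\sqrt{1-u^2}}v^{q-1}(1-v^2)^{-1/2}\,\mathrm dv$. Rescaling $v$ shows that its $\sigma$-measure is at most $w(u)$.

A point at distance $r\le R$ from $o$ in direction $\theta'$ lies in $A^{\theta,t}$ exactly when $\langle\theta',\theta\rangle\tanh r>\tanh t$. With $b=\coth^2R$, Bernoulli's inequality gives

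$$\int\mu(A^{\theta,t})\,\mathrm d\sigma(\theta)\le(1-b\tanh^2t)_+^{q/2}\le\cosh^{-bq}t.$$

By (3), (19), and Jensen's inequality,

$$\mathbb E\,\mathrm{CSW}(\mu_n,\mu)\le2\kappa_dn^{-a}\int_0^\infty\cosh^{-\eta q}t\,\mathrm dt.$$

Since $\log\cosh t\ge\min\{t,t^2\}/3$, the integral is at most $C((\eta q)^{-1/2}+(\eta q)^{-1})$. The first claim follows from $\kappa_d\le C\sqrt q$.

For the second claim, use the bound $n^{-1/2}$ from (19). Only hyperplanes with $t<R$ contribute, and these have finite measure. ∎

### F. Proof of Theorem 6

The direction of $u$ has density proportional to the positive part of its $v$-coordinate. By (4), given $(x,y)$, the sampled hyperplane has the law of $m$ restricted to hyperplanes crossing $[x,y]$, divided by $d_{\mathbb H}(x,y)$. Its unconditional density with respect to $m$ is therefore $\gamma(\text{pairs separated by }A)/M$.

The numerator of this density is at least $|\mu(A)-\nu(A)|$. Hence $0\le Z_l\le M$ and $\mathbb EZ_l=\mathrm{CSW}(\mu,\nu)$, and Hoeffding's inequality gives the tail bound.

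Each round requires $O(n)$ inner products. The Gaussian vector is obtained in $O(d)$ operations by parallel transport from $o$. ∎

### G. Proofs of Lemma 1 and Theorem 7

*Lemma 1.* Let $\tilde\tau$ be the shortest-path metric generated by $\tau$, so that $\tau/\Lambda\le\tilde\tau\le\tau$ on distinct atoms. For $r>0$, let $X_r$ be the set of sources of pairs of $\gamma$ with $\tau>r$. Put

$$f=\min\{1,\Lambda\tilde\tau(\cdot,X_r)/r\},$$

with $f=1$ if $X_r$ is empty. Then $f=0$ on $X_r$. Property (7) holds for $\tau$, so $f=1$ on the targets of those pairs. Also $|f(x)-f(y)|\le\min\{1,\Lambda\tau(x,y)/r\}$.

The integral of $f(y)-f(x)$ is the same under $\gamma$ and $\gamma^*$. It follows that

$$\gamma(\tau>r)-\gamma^*(\tau>r)\le\int_{\{\tau\le r\}}\min\{1,\Lambda\tau/r\}\,\mathrm d(\gamma+\gamma^*).$$

Integrate against $\mathrm dr/r$. The left side becomes $\int\log\tau\,\mathrm d(\gamma-\gamma^*)$, and the right side becomes $2(1+\log\Lambda)$. ∎

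*Theorem 7, Part 1.* The cost of a coupling is $-2\int(x|y)\,\mathrm d\gamma$ plus a term fixed by the marginals. In a CAT$(-1)$ space, $\tau=e^{-(x|y)}$ satisfies the triangle inequality [19]. Lemma 1 with $\Lambda=1$ gives an excess of at most $4$.

In a $\delta$-hyperbolic space with $\delta>0$, the function $\tau=2^{-(x|y)/\delta}$ satisfies $\tau(x,z)\le2\max\{\tau(x,y),\tau(y,z)\}$. By Frink's lemma [20], this implies the chain inequality with $\Lambda=4$. The excess is at most $2\delta(2+2\log4)/\log2<14\delta$. The case $\delta=0$ follows by taking a limit.

*Part 2.* Take nested dyadic grids in $\mathbb R^q$, each uniformly shifted. Let $\tau(x,y)$ be the least $2^j\ge\max\{h_x,h_y\}$ such that $\xi_x$ and $\xi_y$ share a cell of side $2^j$. This function satisfies the ultrametric inequality, and $\rho\le2\sqrt q\,\tau$ by (2).

A grid of side $2^j$ separates the two points with probability at most $\sqrt q\,|\xi_x-\xi_y|/2^j$. Together with (2), this gives $\mathbb P(\tau>t)\le2\sqrt q\,\rho/t$ for all $t>0$. Hence $\mathbb E\log\tau\le\log(2\sqrt q\,\rho)+1$.

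Apply Lemma 1 with $\Lambda=1$ and an optimal $\gamma^*$. By (1), the $\tau$-greedy coupling has expected cost at most

$$W_1+2\log(4q)+6<W_1+2\log d+9.$$

To compute this coupling, note that grid cells are intervals of the Morton order. After sorting, record the level at which each atom becomes eligible by height and the level at which each adjacent pair first shares a cell. Process these $O(n)$ events in increasing order of level.

Each current interval keeps a linked list of its eligible atoms with remaining mass, all from the same measure. At an event, concatenate two lists from the same measure, or match two opposing lists until one is empty. Every match exhausts an atom, so the sorting dominates the running time. ∎

### H. Proof of Theorem 8

Suppose the graph $G$ is hyperbolic. By the Bonk–Schramm theorem [21], bounded degree implies that there are $d$, $\lambda>0$, and a map $F:G\to\mathbb H^d$ such that $|d_{\mathbb H}(Fx,Fy)-\lambda d_G(x,y)|$ is bounded. Couplings of finitely supported measures can be pushed forward and lifted through $F$. By Theorem 2, $\lambda^{-1}\mathrm{CSW}(F_\#\mu,F_\#\nu)$ is therefore within an additive constant of $W_1(\mu,\nu)$.

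Conversely, suppose such a function of negative type exists, and take four distinct points in any asymptotic cone of $G$. Rescaling removes the additive error, and negative type is preserved under pointwise limits. Thus $W_1$ has negative type on the probability measures supported on these four points.

Every finite set of signed measures of total mass zero can be scaled and translated into this simplex. So the Kantorovich norm on these signed measures has negative type. A norm of negative type embeds linearly and isometrically into an $L^1$ space [22]. For a Kantorovich norm, such an embedding exists only if the underlying metric embeds isometrically into an $\mathbb R$-tree [23].

Every asymptotic cone of $G$ is therefore a $0$-hyperbolic geodesic space, that is, an $\mathbb R$-tree. A geodesic space all of whose asymptotic cones are $\mathbb R$-trees is hyperbolic [24]. ∎
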